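# Note on How the Number of Pixels Slows Down Linearized ADMM for Separable Reweighted Sparse Hyperspectral Unmixing

Claude

*Autonomous unpublished manuscript*

## Abstract

With a separable penalty, the known conditions for the convergence of linearized ADMM in sparse unmixing do not involve the number $N$ of pixels. This note shows that the speed of convergence does. For the log-sum penalty, any fixed nonnegative dictionary and noisy data, the slowest pixel reaches a tolerance $\tau$ in $O(\sqrt N\log(1/\tau))$ iterations in expectation, while an average pixel needs $O(\log(1/\tau))$. Under a mild nonconvexity condition the order $\sqrt N$ is attained, and the worst-case number of iterations per digit, divided by $\sqrt N$, converges to a Fréchet law of index two. That number is bounded for the $L_1$ penalty and can grow like $N^{2/3}$ for the arctangent penalty.

## 1 Introduction

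Sparse hyperspectral unmixing explains each pixel of an image as a nonnegative combination of a few spectra from a dictionary. Concave penalties are a common way to select these spectra. They are often handled by the alternating direction method of multipliers (ADMM), with $L_1$ weights recomputed at every iteration. Ozawa [1, 2] studied the convergence of this linearized ADMM. It is observed in [1] that stacking the pixels into one vector leaves the relevant eigenvalue unchanged, so the convergence condition is the same for one pixel as for a million.

We ask whether the speed is also the same. It is not: the iteration count grows like the square root of the number of pixels, even though the pixels do not interact.

The reason is that local minimizers appear and disappear when the observed spectrum crosses certain hypersurfaces. A pixel at distance $\eta$ from one of them can take about $\eta^{-1/2}$ iterations, and the closest of $N$ noisy pixels lies at distance about $1/N$. Two things have to be proved to make this a law. First, nothing worse happens, whatever the dictionary, including overcomplete and degenerate ones. This fails for the arctangent penalty. Second, the slow regions exist and the iterates enter them. For a broad class of pruned dictionaries we prove this for the usual zero initialization.

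## 2 Preliminary and related work

Let $M=(m_1,\dots,m_N)\in\mathbb R^{B\times N}$ be the image and $S=(s_1,\dots,s_D)\in\mathbb R^{B\times D}$ the dictionary. With a separable penalty, each pixel $m$ poses the problem

$$\min_{x\ge0}\ E_m(x)=\frac12\|m-Sx\|^2+\sum_{i=1}^D\varphi(x_i).\tag{1}$$

A linear $\varphi$ gives the model of SUnSAL [3], and a logarithmic one gives the reweighting of Candès et al. [4].

Convergence of nonconvex ADMM and its linearized variants is established in [5–8]. The algorithm of Sun et al. [6] is the closest to ours. The descent inequalities in such analyses allow $O(\tau^{-2})$ steps larger than $\tau$. Faster rates follow from a Kurdyka–Łojasiewicz exponent [7, 9], and semialgebraic problems are nondegenerate for generic linear perturbations [10]. These results concern one instance at a time and do not give the distribution of the rate, which is what determines the dependence on $N$. Distributions of halting times are known for eigenvalue algorithms [11] and for large convex quadratic problems, where they concentrate [12]. We know of no earlier result determining the dependence on $N$ for (1).

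Several ideas below come from elsewhere. The passage time $\eta^{-1/2}$ near a saddle-node is classical [13], and nearly degenerate minima of random potentials are studied in physics [14]. Lemma 2 adapts Wegner's eigenvalue-averaging argument [15]. Lemma 3 is in the spirit of Yomdin's quantitative Sard theory [16].

We use three standard facts.

**(F1)** Consider a semialgebraic family of compact sets $Z$, with a semialgebraic family of continuous maps $g$ on them. There is a constant $C$ such that every $Z$ has at most $C$ connected components. Any two points of a component are joined in $Z$ by at most $C$ arcs, which are $C^1$ away from their ends, and along each of which every coordinate of $x$ and of $g(x)$ is monotone. Indeed, Hardt's triviality theorem [17, Section 9.3], applied with two marked points, gives a semialgebraic family of connecting paths, and $C^1$ cell decomposition [20] subdivides them uniformly.

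**(F2)** For a semialgebraic family $A_u$ of subsets of a box, $\operatorname{vol}A_u$ is a polynomial in globally subanalytic functions of $u$ and their logarithms [18], [19, Theorem 1.3]. Hence $u^2\operatorname{vol}A_u$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$, and is monotone for large $u$ [20].

**(F3)** Let $\bar z$ be a fixed point of a smooth, possibly noninvertible map $\Phi$. Suppose no eigenvalue of $D\Phi(\bar z)$ has modulus $\gamma\in(0,1)$. There is a local forward-invariant $C^1$ manifold $W_\gamma$, tangent to the spectral subspace of the eigenvalues of modulus below $\gamma$. An orbit staying sufficiently close to $\bar z$ lies in $W_\gamma$ if and only if $\|z^t-\bar z\|=o(\gamma^t)$ [21, Section 5].

## 3 Iteration count of linearized ADMM for sparse unmixing with nonconvex penalties

### 3.1 Nonconvex penalties and folds

We consider the weights

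$$w(x)=\varphi'(x)=\mu(x+\varepsilon)^{-\alpha},\qquad \varphi(0)=0,\qquad d(x)=-w'(x),$$

where $\mu,\varepsilon>0$ and $\alpha>0$ is rational. The log-sum penalty has $\alpha=1$ and $d(0)=\mu/\varepsilon^2$. The smoothed $L_{1/2}$ penalty has $\alpha=1/2$. Scalar functions act entrywise on vectors.

Put $G=S^\top S$ and $L_f=\|G\|$. A point $x\ge0$ is *stationary* if $\nabla E_m(x)\ge0$ and $x^\top\nabla E_m(x)=0$. For a nonempty index set $T$, identify $\mathbb R^T$ with the vectors supported in $T$, and put $G_T=S_T^\top S_T$. The gradient and Hessian of $E_m$ on $\mathbb R^T$ are

$$g_T(x,m)=S_T^\top(S_Tx-m)+w(x),\qquad H_T(x)=G_T-\operatorname{diag}d(x).\tag{2}$$

Let $\sigma_T(x)$ be the smallest absolute value of an eigenvalue of $H_T(x)$, and let

$$\sigma_*(m)=\inf\big(\{1\}\cup\{\sigma_T(x):T\ne\emptyset,\ x\in\mathbb R^T_{\ge0},\ g_T(x,m)=0\}\big).$$

A pair $(x^*,m^*)$ is a *fold* if the following conditions hold.

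- The point $x^*$ is stationary for $m^*$, with support $T\neq\emptyset$, and $\partial_iE_{m^*}(x^*)>0$ for $i\notin T$.
- The matrix $H_T(x^*)$ is positive semidefinite, and its kernel is spanned by a unit vector $v$ with

$$\chi:=\sum_{i\in T}w''(x_i^*)v_i^3>0.\tag{3}$$

### 3.2 Reweighted ADMM with pixelwise stopping

Let $h=1/\rho$ and $V=(I+hG)^{-1}$. For one pixel and an initial point $\vartheta^0=(x^0,y^0,p^0)$ with $x^0\ge0$, the algorithm of [1] is

$$\begin{aligned}
x^{t+1}&=[\,y^t-hp^t-hw(x^t)\,]_+,\\
y^{t+1}&=(G+\rho I)^{-1}(S^\top m+\rho x^{t+1}+p^t),\\
p^{t+1}&=p^t+\rho(x^{t+1}-y^{t+1}).
\end{aligned}\tag{4}$$

For $t\ge1$ we have $p^t=Gy^t-S^\top m$. The pair $z^t=(x^t,y^t)$ then evolves by the map $\Phi_m$ given by

$$x^+=[(I-hG)y+hS^\top m-hw(x)]_+,\qquad y^+=V(x^++hGy).\tag{5}$$

Its fixed points are the pairs $(x,x)$ with $x$ stationary. We write $\delta_t=\|z^t-z^{t-1}\|$.

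In [1], all pixels are updated until a common stopping test is passed. We also consider testing each pixel separately.

> **Algorithm 1** Reweighted ADMM with pixelwise stopping
>
> **Input:** $M$, $S$, $\rho$, a tolerance $\tau$, and an initial point for each pixel.
>
> 1. Apply (4) to every pixel that is still active.
> 2. Deactivate a pixel as soon as $t\ge2$ and $\delta_t\le\tau$.
> 3. Repeat until no pixel is active.
>
> **Output:** the last $x^t$ of each pixel.

Fix $A>0$, and call an initial point *admissible* if $\|\vartheta^0\|<A(1+\|m\|)$. It may depend on the data. We use two measures of speed. The first is

$$n(m,\tau)=\sup_{\vartheta^0\text{ admissible}}\#\{t\ge2:\delta_t>\tau\}.$$

From an admissible point, Algorithm 1 updates pixel $m$ at most $n(m,\tau)+2$ times. The second is

$$K(m)=\sup_{\vartheta^0}\Big(1-\limsup_{t\to\infty}\delta_t^{1/t}\Big)^{-1},\qquad K_N=\max_{j\le N}K(m_j),\tag{6}$$

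with the supremum over all initial points. The worst asymptotic convergence factor of the unmodified algorithm on the whole image is $1-1/K_N$. Thus $K_N$ measures the number of iterations per digit.

### 3.3 Analysis of the iteration count

**Assumption 1.**

1. $S$ is nonnegative and has no zero column, and $\rho>L_f$.
2. Each pixel has a density bounded by $C_k(1+\|m\|)^{-k}$ for every $k$, with $C_k$ independent of the pixel and of $N$.

This includes the range $\rho>3L_f$ required in [1], and any bounded scene observed with nondegenerate Gaussian noise of fixed covariance. The pixels need not be independent. Assumption 1 is in force throughout. Positive constants $c,C$ may change from line to line and depend on the fixed parameters, but never on $N$ or $\tau$.

The lower bounds need a second assumption.

**Assumption 2.**

1. The pixels are independent, with a common continuous positive density.
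2. There are $T$ and $r_0\in\mathbb R^B$ such that $0<\lambda_{\min}(G_T)<d(0)$, $s_i^\top r_0=1$ for $i\in T$, and $s_i^\top r_0\le1$ for $i\notin T$.

If $S$ has full column rank, the second condition holds exactly when (1) is nonconvex, that is, when $d(0)>\lambda_{\min}(G)$. In that case take all indices and $r_0=SG^{-1}\mathbf 1$.

For a possibly overcomplete dictionary with distinct unit columns and coherence $\gamma_S=\max_{i\ne k}s_i^\top s_k$, it holds when $d(0)>1-\gamma_S$. Take a maximizing pair and $r_0=(s_i+s_k)/(1+\gamma_S)$. Spectral libraries typically have coherence close to one.

We have the following lemmas. The first is a version of the usual descent estimate [1, 5, 6].

**Lemma 1.** For $t\ge1$, let $\mathcal L_t=E_m(x^t)+\frac12(x^t-y^t)^\top(\rho I-G)(x^t-y^t)$. For $t\ge2$, with $T=\operatorname{supp}x^t$,

$$\mathcal L_{t-1}-\mathcal L_t\ge c\delta_t^2,\qquad 0\le\mathcal L_t-E_m(x^t)\le C\delta_t^2,\qquad \|g_T(x^t,m)\|\le C\delta_t.\tag{7}$$

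Every orbit is bounded. For admissible initial points, $\mathcal L_1\le C(1+\|m\|)^2$ and $\|z^t\|\le C(1+\|m\|)$.

**Lemma 2.** For $T\ne\emptyset$, $R\ge1$ and $s,\tau>0$,

$$\operatorname{vol}\{(x,m):x\in[-\varepsilon/2,R]^T,\ \|m\|\le R,\ \|g_T\|\le\tau,\ \sigma_T(x)\le s\}\le CR^Cs\,\tau^{|T|}.\tag{8}$$

**Lemma 3.** Each set $\{x\in[0,R]^T:\|g_T(x,m)\|\le\tau\}$ has at most $C$ components. Let $\omega_R(m,\tau)$ be the largest oscillation of $E_m$ on such a component, over all $T\neq\emptyset$. For $R,u\ge1$ and $\tau>0$, each of the sets

$$\{\|m\|\le R:\omega_R(m,\tau)>u\tau^2\},\qquad\{\|m\|\le R:\sigma_*(m)<1/u\}\tag{9}$$

has volume at most $CR^Cu^{-2}$.

**Lemma 4.** If $\sigma_*(m)>0$, every orbit converges geometrically to a fixed point, and $K(m)\le C/\sigma_*(m)$. For almost every $m$, the map $\Phi_m$ is smooth near its fixed points, and $1-1/K(m)$ is the largest modulus below one of an eigenvalue of $D\Phi_m$ at a fixed point.

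**Lemma 5.** Under Assumption 2.2, a fold exists.

An initial point is *captured* by a fold $(x^*,m^*)$ if, for $m=m^*$, its orbit converges to $z^*=(x^*,x^*)$ but not geometrically.

**Lemma 6.** The initial points captured by a fold form a nonempty open set. Fix one of them. There are a time $t_0$, a neighbourhood $U$ of $m^*$, and a smooth function $\eta$ on $U$ with $\eta(m^*)=0$ and $\nabla\eta\ne0$, such that the following hold for $m\in U$ and $\eta=\eta(m)$.

1. If $\eta>0$, then $\delta_t\ge c\eta\exp(-C\sqrt\eta\,t)$ for all $t\ge2$.
2. If $\eta<0$, then $x^t$ is at distance at least $c$ from every stationary point for $t_0\le t\le c|\eta|^{-1/2}$.

These lemmas lead to the main results.

**Proposition 1 (upper bound).** For $0<\tau\le1/2$,

$$\mathbb E\max_{j\le N}n(m_j,\tau)\le C\sqrt N\log\frac1\tau,\qquad \mathbb E\sum_{j\le N}n(m_j,\tau)\le CN\log\frac1\tau,\qquad \mathbb EK_N\le C\sqrt N.$$

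Moreover, for each $\bar r>0$ there is $C'$ with the following property. With probability tending to one as $N\to\infty$, Algorithm 1 with admissible initial points and $\tau=N^{-C'}$ returns every pixel within distance $\bar r$ of a stationary point.

**Proposition 2 (limit law and lower bound).** Under Assumption 2, there is $c_*\in(0,\infty)$ such that

$$\lim_{N\to\infty}\mathbb P\big(K_N\le s\sqrt N\big)=\exp(-c_*/s^2)\qquad(s>0).$$

Suppose also that all pixels start from the same point, captured by some fold. There are $c,\bar r,t_0>0$ and, for each $\gamma\in(0,1)$, a constant $c_\gamma>0$ such that, for large $N$, both statements below hold with probability at least $1-\gamma$.

1. Some pixel has $\delta_t>\tau$ whenever $\tau\le c/N$ and $2\le t\le c_\gamma\sqrt N\log\frac1{N\tau}$.
2. Some pixel is at distance at least $\bar r$ from every stationary point of its problem for $t_0\le t\le c_\gamma\sqrt N$.

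**Proposition 3 (zero initialization).** Suppose that $D\ge2$, that $G$ is invertible with positive entries, and that $d(0)>1/(G^{-1})_{ii}$ for all $i$. Then $\vartheta^0=0$ is captured by a fold.

The last hypothesis holds, for example, when $d(0)>\max_i\|s_i\|^2$.

**Proposition 4 (other penalties).** For constant weights $w\equiv\mu$, $K(m)$ is bounded uniformly in $m$. For $B=D=1$, $S=1$ and the arctangent weight $w(x)=8/(x^2+3)$, problem (1) is strictly convex, but under Assumption 2.1, $K_N$ has order $N^{2/3}$ in probability.

The bounds in Propositions 1 and 2 match when $\tau\le N^{-1-\epsilon}$ for a fixed $\epsilon>0$. In that range, from a captured point, a common test $\max_j\delta_t(m_j)\le\tau$ costs at least order $N^{3/2}\log(1/\tau)$ pixel updates. Algorithm 1 costs only $O(N\log(1/\tau))$. The slowdown also occurs at a fixed accuracy $\bar r$, where the bounds are $\sqrt N$ and $\sqrt N\log N$ iterations.

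Our constants are not explicit and may depend badly on the dictionary. For a common stopping test, we obtain an upper bound of order $\sqrt N$ only in the limit $\tau\to0$, through $K_N$. For overcomplete dictionaries, the lower bound holds on an open set of initial points, which we have not shown to contain zero.

## 4 Proofs of Lemmas

### 4.1 Proof of Lemma 1

*Proof.* Since $p^t=Gy^t-S^\top m$, the number $\mathcal L_t$ is the value at the $t$-th iterate of the augmented Lagrangian

$$\tfrac12\|m-Sy\|^2+\textstyle\sum_i\varphi(x_i)+p^\top(x-y)+\tfrac\rho2\|x-y\|^2 .$$

Put $e=y^t-y^{t-1}$. The $x$-step minimizes a $\rho$-strongly convex majorant that is exact at $x^{t-1}$, so it lowers the Lagrangian by at least $\frac\rho2\|x^t-x^{t-1}\|^2$. The $y$-step lowers it by $\frac12e^\top(G+\rho I)e$, and the $p$-step raises it by $h\|Ge\|^2$. The net decrease in these last two steps is $\frac h2e^\top(\rho I+2G)(\rho I-G)e\ge c\|e\|^2$. This proves the first inequality.

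The second follows from $x^t-y^t=hGe$. For the third, (5) gives $x^t-y^{t-1}=(I+hG)e$ and

$$g_T(x^t,m)=\big[(G-\rho I)(x^t-y^{t-1})+w(x^t)-w(x^{t-1})\big]_T,$$

and $w$ is Lipschitz on $[0,\infty)$.

Finally, for $x\ge0$ we have $\|Sx\|^2\ge\min_iG_{ii}\,\|x\|^2$ and $0\le\varphi(x_i)\le w(0)x_i$. The remaining claims follow from (4) and $\mathcal L_t\le\mathcal L_1$. □

### 4.2 Proof of Lemma 2

*Proof.* Let $\mathcal A$ be the set in (8), and $k=|T|$. Use the volume-preserving coordinates $\xi=x+\varepsilon\mathbf 1$ and $r=m-S_Tx$, in which $g_T=\mu\xi^{-\alpha}-S_T^\top r$.

For $1\le\nu\le2$, the map $\Theta_\nu(\xi,r)=(\nu\xi,\nu^{-\alpha}r)$ multiplies $g_T$ by $\nu^{-\alpha}$ and has Jacobian determinant at least $c$. It sends $\mathcal A$ into

$$\mathcal A'=\{\xi\in[\varepsilon/2,2R+2\varepsilon]^T,\ \|r\|\le CR,\ \|g_T\|\le\tau\}.$$

Put $d_*=\alpha\mu(2R+2\varepsilon)^{-\alpha-1}$. For fixed $r$, membership in $\mathcal A'$ confines each $\xi_i$ to an interval of length at most $2\tau/d_*$. Hence $\operatorname{vol}\mathcal A'\le CR^B(2\tau/d_*)^k$.

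Fix $(\xi,r)\in\mathcal A'$. The Hessian at $\Theta_\nu^{-1}(\xi,r)$ is

$$G_T-\nu^{\alpha+1}\operatorname{diag}(\alpha\mu\xi^{-\alpha-1}).$$

By the min-max principle, each of its ordered eigenvalues decreases in $\nu$ at rate at least $d_*$. So the set of $\nu$ with $\Theta_\nu^{-1}(\xi,r)\in\mathcal A$ has measure at most $2ks/d_*$. Fubini's theorem gives

$$c\operatorname{vol}\mathcal A\le\int_1^2\operatorname{vol}(\Theta_\nu\mathcal A)\,d\nu\le\frac{2ks}{d_*}\operatorname{vol}\mathcal A',$$

which proves (8). □

### 4.3 Proof of Lemma 3

*Proof.* The sets form a semialgebraic family in $(m,\tau,R)$, so (F1) applies. It is enough to treat one $T$. Put $k=|T|$.

Suppose that the oscillation on a component exceeds $u\tau^2$. Join a minimum point to a maximum point of $E_m$ in that component as in (F1). Since $\|g_T\|\le\tau$, the path is longer than $u\tau$. One of its monotone arcs therefore has length $l\ge cu\tau$. Monotonicity gives $l\le kR$, so $\tau\le CR/u$.

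Parametrize this arc by length. The coordinates of $g_T$ are monotone along it, so

$$\int_0^l\sigma_T(x(s))\,ds\le\int_0^l\Big\|\frac{d}{ds}g_T(x(s),m)\Big\|\,ds\le2k\tau .$$

Thus $\sigma_T\le4k\tau/l\le C/u$ on a set of parameters of measure at least $l/2$. From this set choose at least $l/(4k\tau)\ge cu$ parameters that are pairwise more than $k\tau$ apart. By monotonicity, any two of the corresponding points differ by more than $\tau$ in some coordinate.

The cubes $x+[0,\tau]^T$ at these points are disjoint and lie in $[0,CR]^T$. Since $H_T$ is bounded and Lipschitz on the orthant, we have $\|g_T\|\le C\tau$ and $\sigma_T\le CR/u$ on the cubes.

Apply Lemma 2 with parameters $CR$, $C\tau$ and $s=CR/u$. Every $m$ under consideration has a section of volume at least $cu\tau^k$, while the total volume is at most $CR^Cu^{-1}\tau^k$. This proves the bound for the first set in (9).

For the second set, suppose that $x\ge0$, $g_T(x,m)=0$ and $\sigma_T(x)<1/u$. From $x^\top g_T=0$ we get $\|S_Tx\|\le\|m\|$, so $\|x\|\le CR$. The set $\{e:\|H_T(x)e\|<1\}$ has volume at least $cu$, possibly infinite. For each of its elements and all small $\tau$, the point $x+\tau e$ satisfies $\|g_T\|\le\tau$ and $\sigma_T\le1/u$.

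By Fatou's lemma, the section of (8) over $m$, with parameters $CR$ and $s=1/u$, therefore satisfies $\liminf_{\tau\to0}\tau^{-k}\operatorname{vol}\ge cu$. A second use of Fatou's lemma, now in $m$, and Lemma 2 finish the proof. □

### 4.4 Proof of Lemma 4

*Proof.* Let $\sigma_*>0$. The nonnegative zeros of each $g_T$ form a compact set of isolated points, so they are finite in number. By (7), $\delta_t\to0$, and every cluster point of $x^t$ is either $0$ or one of these zeros. The cluster set is connected, so $x^t$ converges to a point $\bar x$, and $\mathcal L_t\downarrow E_m(\bar x)$.

If a nonempty support $T$ occurs infinitely often, then $\bar x\in\mathbb R^T$ and $g_T(\bar x,m)=0$. Near $\bar x$ in $\mathbb R^T$,

$$E_m(x)-E_m(\bar x)=\tfrac12g_T^\top H_T(\bar x)^{-1}g_T+o(\|g_T\|^2).$$

If the empty support occurs infinitely often, then $x^t=\bar x$ at those times. In either case (7) gives, for large $t$,

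$$\mathcal L_t-E_m(\bar x)\le C\sigma_*^{-1}\delta_t^2\le C\sigma_*^{-1}(\mathcal L_{t-1}-\mathcal L_t).$$

The gap therefore contracts by the factor $(1+c\sigma_*)^{-1}$ at each step. Hence $\limsup\delta_t^{1/t}\le1-c\sigma_*$, which proves the first claim.

By Lemma 3, $\sigma_*>0$ almost everywhere. Suppose a stationary point with support $T$ has $\partial_iE_m=0$ for some $i\notin T$. Its residual $r=m-Sx$ lies in the hyperplane $s_i^\top r=w(0)$, and

$$m=r+S_Tw^{-1}(S_T^\top r).$$

Such $m$ form a null set, being a smooth image of part of a hyperplane. For all other $m$, no argument of $[\,\cdot\,]_+$ vanishes at a fixed point, so $\Phi_m$ is smooth there.

At such a fixed point, let $\varrho$ be the largest eigenvalue modulus below one, or zero if there is none. By (F3), a geometrically convergent orbit eventually lies in $W_\gamma$ for some $\gamma\in(\varrho,1)$. On $W_\gamma$ the derivative at the fixed point has spectral radius $\varrho$, so the convergence factor is at most $\varrho$.

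If $\varrho>0$ and $\gamma'$ is slightly smaller than $\varrho$, then $W_{\gamma'}$ has smaller dimension than $W_\gamma$. Points of $W_\gamma\setminus W_{\gamma'}$ near the fixed point converge with factor at least $\gamma'$. After one step they have $x\ge0$, and they become valid initial points on setting $p=Gy-S^\top m$. This proves the formula for $K$. □

### 4.5 Proof of Lemma 5

*Proof.* Choose $s>0$ with $d(s)=\lambda_{\min}(G_T)$. Put $\bar x=s\mathbf 1\in\mathbb R^T$ and $\bar m=S_T\bar x+w(s)r_0$. Then $g_T(\bar x,\bar m)=0$, and $H_T(\bar x)$ is singular and positive semidefinite. For $i\notin T$,

$$\partial_iE_{\bar m}(\bar x)\ge w(0)-w(s)>0 .$$

Every nearby $x\in\mathbb R^T$ is stationary for the datum $\bar m+S_TG_T^{-1}g_T(x,\bar m)$, with the same strict inequalities. It remains to arrange the conditions on the Hessian.

If the kernel has dimension above one, choose a coordinate $i$ that does not vanish identically on it, and increase $x_i$ slightly. This adds a positive multiple of $e_ie_i^\top$ to $H_T$ and lowers the dimension of the kernel by one. Repeating this, we make the kernel one-dimensional.

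Near the resulting point, $\lambda(x)=\lambda_{\min}(H_T(x))$ and its unit eigenvector $v(x)$ are smooth, and $\partial_i\lambda=w''(x_i)v_i^2$. Thus $\Sigma=\{\lambda=0\}$ is a hypersurface, and $\chi=v^\top\nabla\lambda$.

Suppose $\chi$ vanished on a relatively open part of $\Sigma$. Then $v$ would be tangent to $\Sigma$ there, and $g_T(\cdot,\bar m)$ would be constant along an integral curve of $v$ in $\Sigma$. Take distinct points $x$ and $x+e$ on this curve. Since $d$ is strictly convex, $\nu\mapsto e^\top H_T(x+\nu e)e$ is strictly concave. It is nonnegative at $0$ and $1$. Hence

$$0=e^\top\big(g_T(x+e,\bar m)-g_T(x,\bar m)\big)=\int_0^1e^\top H_T(x+\nu e)e\,d\nu>0,$$

a contradiction. So $\chi\ne0$ at points of $\Sigma$ arbitrarily nearby, and a choice of the sign of $v$ gives (3). □

### 4.6 Proof of Lemma 6

*Proof.* **Step 1: nearby folds.** Let $v^*$ be the kernel vector of the given fold, and $\lambda(x)=\lambda_{\min}(H_T(x))$. For $m$ near $m^*$, we solve

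$$g_T(\hat x,m-\eta Sv^*)=0,\qquad\lambda(\hat x)=0$$

for $(\hat x,\eta)$. The Jacobian at $(x^*,0)$ is

$$\begin{pmatrix}H_T&G_Tv^*\\ \nabla\lambda^\top&0\end{pmatrix}.$$

It is invertible because $v^{*\top}G_Tv^*=\sum_id(x_i^*)v_i^{*2}>0$ and $\nabla\lambda^\top v^*=\chi>0$. The implicit function theorem gives $m=\hat m+\eta(m)Sv^*$, where $(\hat x,\hat m)$ is a fold depending smoothly on $m$. Since $\eta(m^*+sSv^*)=s$, we have $\nabla\eta\ne0$ near $m^*$. The constants below are uniform over these folds once $U$ is small.

**Step 2: linearization.** Put $\hat z=(\hat x,\hat x)$ and $\Delta=\operatorname{diag}d(\hat x)$, and let $\Pi$ be the projection onto $\mathbb R^T$. Near the fold, $[\,\cdot\,]_+$ in (5) equals $\Pi$. Consequently

$$\begin{aligned}\Phi_m(z)-\hat z&=J(z-\hat z)+(f,Vf),\\ f&=h\Pi\big[\eta Gv^*-w(x)+w(\hat x)-\Delta(x-\hat x)\big],\end{aligned}\tag{10}$$

where $J$ maps $(\dot x,\dot y)$ to

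$$\dot x^+=\Pi\big((I-hG)\dot y+h\Delta\dot x\big),\qquad \dot y^+=V(\dot x^++hG\dot y).$$

This $J$ is the ADMM map for zero data, the constraint $\dot x\in\mathbb R^T$, and the concave penalty $-\frac12\dot x^\top\Delta\dot x$. The descent argument of Lemma 1 therefore gives $Q(e)-Q(Je)\ge c\|e-Je\|^2$ on $\mathbb R^T\times\mathbb R^D$, where

$$Q(\dot x,\dot y)=\tfrac12\dot x^\top H_T\dot x+\tfrac12(\dot x-\dot y)^\top(\rho I-G)(\dot x-\dot y)\ge0 .$$

This subspace contains the range of $J$. For a complex eigenvector $e$ with eigenvalue $\zeta\ne0$, adding the inequalities for its real and imaginary parts gives

$$(1-|\zeta|^2)Q(e)\ge c|1-\zeta|^2\|e\|^2 .$$

Thus $|\zeta|<1$ or $\zeta=1$. The eigenvectors for $\zeta=1$ are the multiples of $(v,v)$. Define

$$\ell(\dot x,\dot y)=\beta^{-1}\big(hv^\top\Delta\dot x+v^\top(I-h^2G^2)\dot y\big),\qquad \beta=hv^\top\Delta v+1-h^2\|Gv\|^2>0.\tag{11}$$

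Using $H_Tv=0$, we find $\ell(f,Vf)=v^\top f/\beta$ for $f\in\mathbb R^T$, and then $\ell J=\ell$. Since $\ell(v,v)=1$, the eigenvalue $1$ is algebraically simple. Hence there is a norm $|\cdot|$ in which $J$ contracts $\ker\ell$ by a factor $\theta<1$.

**Step 3: the slow coordinate.** Write $z-\hat z=a(v,v)+b$ with $b\in\ker\ell$. By (10),

$$\begin{aligned}a^+&=a+\kappa\eta-qa^2+O(|a||b|+|b|^2+|a|^3),\\ |b^+|&\le\theta|b|+C_1(a^2+|b|^2+|\eta|).\end{aligned}\tag{12}$$

Here $q=h\chi/(2\beta)$ and $\kappa=hv^\top Gv^*/\beta$ are bounded above and below by positive constants. Put $\Lambda=4C_1/(1-\theta)$, and suppose that

$$|a|\le a_0,\qquad|\eta|\le a_0^2,\qquad|b|\le\Lambda(a^2+|\eta|).\tag{13}$$

For a sufficiently small $a_0$, (12) gives

$$|a^+-a-\kappa\eta+qa^2|\le\tfrac12(\kappa|\eta|+qa^2).\tag{14}$$

It also gives

$$|b^+|\le\tfrac{1+\theta}2\Lambda(a^2+|\eta|),\qquad (a^+)^2+|\eta|\ge(1-Ca_0)(a^2+|\eta|).$$

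So the bound on $b$ in (13) persists as long as $|a|\le a_0$.

**Step 4: capture.** Let $m=m^*$ and $\Omega=\{0<a<a_0,\ |b|<\Lambda a^2\}$. By Step 3, an orbit in $\Omega$ stays there and satisfies $\frac12qa^2\le a-a^+\le\frac32qa^2$. It converges to $z^*$, but not geometrically.

Conversely, take a captured orbit. If $|a_t|\le|b_t|$ for all large $t$, then (12) gives geometric convergence. Hence $|b_t|<|a_t|$ at arbitrarily late times. This inequality persists near $z^*$ and implies $a_{t+1}/a_t\to1$. Dividing the second line of (12) by $a_{t+1}^2$, we obtain

$$\limsup_t|b_t|/a_t^2\le C_1/(1-\theta)<\Lambda .$$

By (14), $a_t$ is eventually strictly decreasing. Since it tends to zero, it is positive.

Thus an initial point is captured exactly when $z^t\in\Omega$ for some $t\ge1$, which is an open condition. It holds for $x^0=y^0=x^*+av^*$ and $p^0=Gy^0-S^\top m^*$, with small $a>0$.

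**Step 5: the two estimates.** Consecutive increments satisfy $z^{t+1}-z^t=J_t(z^t-z^{t-1})$, where

$$\|J_t-J\|\le C\epsilon_t,\qquad\epsilon_t=\max(\|z^t-\hat z\|,\|z^{t-1}-\hat z\|).$$

Along a captured orbit with $m=m^*$, this gives $|b_{t+1}-b_t|\le\theta|b_t-b_{t-1}|+Ca_t^3$. Therefore $|b_t-b_{t-1}|=o(a_t^2)$. Choose a large $t_0$ such that $z^{t_0}\in\Omega$ and

$$|b_t-b_{t-1}|<|a_t-a_{t-1}|\tag{15}$$

at $t=t_0$. No $\delta_t$ with $t\ge2$ vanishes, since otherwise the orbit would become constant.

Shrink $U$ so that, for all $m\in U$, conditions (13) and (15) hold at $t_0$, $a_{t_0}\ge c$, and $\delta_t\ge c$ for $2\le t\le t_0$. As long as $\epsilon_t$ is small, (15) persists and

$$|a_{t+1}-a_t|\ge(1-C\epsilon_t)|a_t-a_{t-1}|.\tag{16}$$

Let $\eta>0$. By (14), $a_t$ stays positive. It decreases by at least $\frac32\kappa\eta$ whenever $qa_t^2\ge6\kappa\eta$, and it never increases by more than $\frac32\kappa\eta$. Let $t_1$ be the first time after $t_0$ with $qa_t^2<6\kappa\eta$. Then $|a_t-a_{t-1}|\ge c\eta$ for $t_0<t\le t_1$, and $\epsilon_t\le C\sqrt\eta$ for $t\ge t_1$. Now (16) proves the first estimate.

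Let $\eta<0$. By (12), any fixed point in a small fixed neighbourhood of $z^*$ satisfies (13). But then (14) gives $a^+<a$. So there is $\bar r>0$, independent of $m$ and $t_0$, such that no stationary point lies within $2\bar r$ of $x^*$.

While $qa_t^2\ge\kappa|\eta|$, (14) gives $a_t>a_{t+1}\ge a_t-3qa_t^2>0$. Thus $1/a_t$ grows by at most $C$ per step, and this phase lasts at least $c|\eta|^{-1/2}$ steps. If $t_0$ was chosen large and $U$ small, then $\|x^t-x^*\|\le\bar r$ throughout it. This proves the second estimate. □

## 5 Proofs of Propositions

### 5.1 Proof of Proposition 1

*Proof.* Suppose $2^{i-1}\le1+\|m\|<2^i$. By Lemma 1, all orbits from admissible points have $x^t\in[0,R]^D$ with $R=C2^i$, and at most $CR^2$ of their steps exceed one.

For an integer $l\ge0$, consider the times $t\ge2$ with $2^{-l-1}<\delta_t\le2^{-l}$. By (7), the corresponding values $\mathcal L_t$ are at least $c4^{-l}$ apart. By (7) and Lemma 3, they lie in at most $C$ intervals of length $\omega_R(m,C2^{-l})+C4^{-l}$. One of these intervals accounts for $x^t=0$. The number of such times is therefore at most

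$$Y_l(m)=C+C4^l\omega_R(m,C2^{-l}).$$

Sum the bounds of Lemma 3 over the shells, using the decay of the densities. This gives $\mathbb P(Y_l(m_j)>u)\le Cu^{-2}$, uniformly in $l$ and $j$. The same tail bound holds for $CR^2$, and for $K(m_j)$ by Lemmas 3 and 4.

Variables with this tail have bounded expectation. The expected maximum of any $N$ of them is at most

$$\int_0^\infty\min(1,CNu^{-2})\,du\le C\sqrt N.$$

Summing over $l\le\log_2(1/\tau)$ proves the three inequalities.

For the last claim, consider the points $z$ with $x\ge0$ and $\|z\|\le C(1+\|m\|)$ whose update $x^+$ is at distance at least $\bar r$ from the stationary set. Let $\tau_*(m)$ be the infimum of $\|\Phi_m(z)-z\|$ over them, truncated at one. It is positive by compactness, and it is semialgebraic.

Its graph therefore lies in the zero set of a nonzero polynomial $P(m,\tau)$. After dividing by a power of $\tau$, we may assume $P(\cdot,0)\not\equiv0$. Then

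$$|P(m,0)|\le C(1+\|m\|)^C\tau_*(m).$$

A nonzero polynomial satisfies $\operatorname{vol}\{\|m\|\le R:|P(m,0)|\le s\}\le CR^Cs^c$. With probability tending to one, all pixels have $\|m_j\|\le N$. A union bound now shows that, for large $C'$, all pixels have $\tau_*(m_j)>N^{-C'}$ with probability tending to one. On that event, $\delta_t\le N^{-C'}$ forces $x^t$ to be within $\bar r$ of a stationary point. □

### 5.2 Proof of Proposition 2

*Proof.* By the spectral formula of Lemma 4 and the Tarski–Seidenberg theorem, $K$ agrees almost everywhere with a semialgebraic function. For any box $\mathcal Q$, the function

$$u\mapsto u^2\operatorname{vol}\{m\in\mathcal Q:K(m)>u\}$$

is bounded by Lemmas 3 and 4, and eventually monotone by (F2). It therefore has a limit as $u\to\infty$.

On a large box, approximate the density uniformly by step functions. The contribution to $u^2\mathbb P(K>u)$ from outside the box is uniformly small, by the sum over shells used above. It follows that $u^2\mathbb P(K>u)$ converges to some $c_*<\infty$.

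Take a fold from Lemma 5. In Lemma 6, $\nabla\eta\ne0$ and the density is positive. Hence, for all $s<s'$ near zero,

$$\mathbb P\big(m\in U,\ s<\eta(m)<s'\big)\ge c(s'-s).\tag{17}$$

Lemma 6 also gives $K(m)\ge c\eta^{-1/2}$ when $\eta>0$. Thus $c_*>0$, and independence yields

$$\mathbb P(K_N\le s\sqrt N)=\Big(1-\frac{c_*+o(1)}{s^2N}\Big)^N\longrightarrow e^{-c_*/s^2}.$$

Now apply (17) to the fold that captures the given initial point. Choose $A_\gamma$ large enough that, for large $N$, the following holds with probability at least $1-\gamma$: one pixel has $1/N<\eta<A_\gamma/N$, and another has $-A_\gamma/N<\eta<0$. By Lemma 6, the first pixel satisfies

$$\delta_t\ge\frac cN\exp\Big(-C\sqrt{A_\gamma/N}\,t\Big)\qquad(t\ge2),$$

which gives statement 1. The second pixel gives statement 2. □

### 5.3 Proof of Proposition 3

*Proof.* We construct a pixel in which one endmember is faint and the others are bright. From zero, the faint abundance overshoots and then descends to a fold.

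**Step 1: the bright abundances.** Let $u_+>0$ be a Perron eigenvector of $G$, and let $u_-$ be an eigenvector for $\lambda_0=\lambda_{\min}(G)<L_f$. Since $u_-\perp u_+$, we can scale it so that $u_+-u_-\ge0$, with equality in some coordinate $k$.

Put $\varrho=\|V\|=(1+h\lambda_0)^{-1}$ and $F_t=I-(I-hG)V^t$. The eigenvalue of $F_t$ on $u_-$ is positive, and its eigenvalue on $u_+$ is larger by at least $h(L_f-\lambda_0)\varrho^t$. Hence

$$F_t(u_+-u_-)\ge h(L_f-\lambda_0)\varrho^tu_+ .$$

Let $\bar x=u_+-u_-+\epsilon'(\mathbf 1-e_k)$, with a small fixed $\epsilon'>0$. Then $\bar x_k=0$, all other entries are positive, and

$$F_t\bar x\ge c\varrho^t\mathbf 1\qquad(t\ge1).\tag{18}$$

The vector $u=-\lim_t\varrho^{-t}V^t\bar x=u_-+O(\epsilon')$ satisfies $Gu=\lambda_0u$ and $u_k>0$.

**Step 2: a sequence of folds.** For a large integer $n$, put $x_i^*=\varrho^{-n}\bar x_i$ for $i\ne k$, and

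$$G_n=G-\sum_{i\ne k}d(x_i^*)e_ie_i^\top .$$

Then $G_n\to G$. By hypothesis, there is $x_k^*>0$ with $d(x_k^*)(G_n^{-1})_{kk}=1$, and it has a positive limit. Put $m^*=S(x^*+G^{-1}w(x^*))$.

The point $x^*$ is stationary with full support. By the Cauchy–Schwarz inequality, its Hessian $G_n-d(x_k^*)e_ke_k^\top$ is positive semidefinite, with kernel spanned by $G_n^{-1}e_k$. In (3), the $k$-th term has a positive limit and the others tend to zero. Thus $(x^*,m^*)$ is a fold for large $n$.

Use the centred variables $\dot x=x-x^*$ and $\dot y=y-x^*$. As $n\to\infty$, the maps (5) converge locally uniformly, and in $C^3$ near the origin, to a map $\Phi^\infty$ in which only coordinate $k$ has a weight and a sign constraint. Steps 2–4 of Section 4.6, with $\eta=0$, apply unchanged to $\Phi^\infty$. The norm and the constants $\Lambda,a_0$ can be chosen in common for $\Phi^\infty$ and all large $n$.

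**Step 3: the orbit from zero.** We have $\dot y^1=-V(x^*-hw(x^*))$. Put $\omega^t=w(x^*)-w(x^t)$, which is bounded uniformly in $t$ and $n$. As long as $[\,\cdot\,]_+$ changes no entry,

$$\dot x^{t+1}=(I-hG)\dot y^t+h\omega^t,\qquad \dot y^{t+1}=V(\dot y^t+h\omega^t).$$

Since $\|V\|<1$, this gives

$$\dot y^t=-\varrho^{-n}V^t\bar x+O(1),\qquad x^{t+1}=\varrho^{-n}F_t\bar x+O(1).$$

By (18) and induction, no entry is changed for $1\le t\le n-t_1$, with $t_1$ independent of $n$.

Shift time by $n$. Along a subsequence, the orbits converge at every integer time to an orbit of $\Phi^\infty$, with $\dot y^t=\varrho^tu+O(1)$ as $t\to-\infty$.

**Step 4: the limit orbit.** Let $x_k^*$ now denote its limiting value, and put

$$\xi_t=\dot x_k^t,\qquad\psi(\xi)=w(x_k^*)-w(x_k^*+\xi).$$

We have $\xi_t\to+\infty$ as $t\to-\infty$. If $\xi_s>0$ for all $s\le t$, then

$$\begin{aligned}\dot y^t&=\varrho^tu+h\sum_{j\ge1}\psi(\xi_{t-j})V^je_k,\\ \xi_{t+1}&=(1-h\lambda_0)\varrho^tu_k+\sum_{j\ge0}c_j\psi(\xi_{t-j}),\end{aligned}\tag{19}$$

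where $c_0=h$ and $c_j=h[(I-hG)V^j]_{kk}>0$. The first identity holds because the difference of its sides solves $e^{t+1}=Ve^t$ and is bounded in the past, so it vanishes. By induction, $\xi_t>0$ and (19) hold for all $t$.

Since $\sum_{j\ge1}V^j=(hG)^{-1}$, we have $\sum_jc_j=(G^{-1})_{kk}=1/\psi'(0)$. The function $\psi$ is bounded and increasing on $[0,\infty)$. So $\bar\xi=\limsup_{t\to\infty}\xi_t$ is finite and satisfies $\bar\xi\le\psi(\bar\xi)/\psi'(0)$. Strict concavity of $\psi$ forces $\bar\xi=0$, and the orbit converges to the origin.

For $\Phi^\infty$, the vector $v$ is a positive multiple of $G^{-1}e_k$, and $\Delta=d(x_k^*)e_ke_k^\top$. Insert (19) into (11). The matrices $G^{-1}(I-h^2G^2)V^j$ are positive definite and $u_k>0$, so the term containing $\dot y^t$ is nonnegative. Hence $a_t\ge c\xi_t>0$. By (10),

$$a_{t+1}\ge a_t-C\xi_t^2\ge a_t-Ca_t^2 .$$

The convergence is therefore not geometric, and the limit orbit enters $\Omega$. The inequalities defining $\Omega$ are strict, so the orbit from zero also enters $\Omega$ for large $n$ in the subsequence. It is thus captured by the corresponding fold. □

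### 5.4 Proof of Proposition 4

*Proof.* Lemma 1 remains valid for both weights. Suppose first that $w$ is constant. Each nonempty support $T$ that occurs infinitely often yields a cluster point $\bar x\in\mathbb R^T$ with $g_T(\bar x,m)=0$ and $E_m(\bar x)=\lim\mathcal L_t$. On $\mathbb R^T$,

$$E_m(x)-E_m(\bar x)=\tfrac12g_T^\top G_T^\dagger g_T\le C\|g_T\|^2,$$

with $C$ independent of $m$. The contraction argument of Section 4.4 gives $K(m)\le C$.

For the arctangent weight,

$$E_m'(x)=\frac{(x-1)^3}{x^2+3}-(m-3).$$

The second derivative $1-d(x)$ is positive except for a double zero at $x=1$, and it tends to one at infinity. Hence $\sigma_*(m)\asymp|m-3|^{2/3}$ near $m=3$, and $\sigma_*$ is bounded below elsewhere. The proof of Lemma 4 applies to this weight and gives $K\le C/\sigma_*$.

At a positive minimizer $x$, the Jacobian of (5) has trace $hd(x)+1/(1+h)$ and determinant $h^2d(x)/(1+h)$. Its eigenvalues therefore satisfy

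$$(1-\zeta_1)(1-\zeta_2)=\frac{h(1-d(x))}{1+h},$$

and they tend to $1$ and $h^2/(1+h)<1$ as $m\to3$. The spectral formula of Lemma 4 now gives $K(m)\asymp|m-3|^{-2/3}$ near $m=3$. Consequently $\mathbb P(K>u)\asymp u^{-3/2}$, and $K_N$ has order $N^{2/3}$ in probability. □
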